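\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\maj}{maj}

\title{The Error Exponent of Strategyproof Belief Merging\\ with Unknown Source Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reliability of some sources can be assessed from the very information that is to be merged. With $n$ independent sources of random reliability $\theta$, this improves the error exponent from the order $n(\E\theta)^2$ of majority to the order $n\E\theta^2$. It also invites a source to gain trust with statements it does not believe.

This article proves that the improvement is lost, up to a constant factor, by every merging operator that makes lying unprofitable. Sources are assumed to want a result close to their beliefs in weighted Hamming distance, and to see the other reports. The claim is proved for weighted literals with Gaussian noise, under every distribution of reliability on $[0,1]$ and with any number of sure literals. It is also proved for plain literals when at least half of the population guesses and the rest has reliability bounded away from zero. In a third model, where variables differ in difficulty, are mostly hard, and count in proportion to their easiness, majority is asymptotically optimal with no constant factor. An operator that tolerates small gains from lying is shown to escape the limitation when all variables are equally difficult and the information is spread over many sources.
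\end{abstract}

\section{Introduction}

In March 2024 a backdoor was found in xz, a compression library shipped with most Linux distributions~\cite{freund}. It had been inserted by a maintainer, who had earned that role with a long series of useful contributions. The project had judged an unknown contributor by the quality of the work provided, and the contributor knew it would.

Belief merging may judge its sources in the same way. Liberatore~\cite{libe16,libe18} proposed to select the reliability orderings that are confirmed by the result of merging with them. The aim is to do better than the customary assumption of equal reliability, with no information other than the formulae themselves. Among the open directions, he mentions sources that offer some correct information only to avoid being classified as untrustworthy.

The benefit at stake is large. Let each of $n$ sources be right on each variable with probability $(1+\theta)/2$, where the reliability $\theta$ varies from source to source. Majority errs on a fraction at most $\exp(-n(\E\theta)^2/2)$ of the variables. Suitable weights~\cite{nitzan} lower this bound to $\exp(-n\E\theta^2/2)$, and they can be estimated from the reports if the variables are many~\cite{dawid,gao}. When only a fraction $\alpha$ of the sources is competent, the exponent grows from order $n\alpha^2$ to order $n\alpha$.

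The danger is also clear. A source may copy the prevailing opinion wherever its vote would not matter, and spend the weight so obtained where it does. Showing that a specific operator can be exploited in this way would not settle the matter, since another might detect the trick, randomize, or reward sincere sources on other variables. The question is how accurate merging can be over \emph{all} operators that give no reason to lie.

In the models of this article, the answer is the accuracy of majority, up to constant factors in the exponent. The operators may be randomized, may link the variables in any way, and may know the distribution of reliability. No merging postulate is assumed.

The argument has two steps. First, a reliable source cannot be given more influence than an unreliable one, which could imitate it. This is not yet an impossibility: if many sources agree on the truth, the operator might follow them although none has any influence alone. The second step closes this way out. The reliable sources are given a small common error. The operator now has to make mistakes, and avoiding them when the common error is absent would reward the sources for hiding it.

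\section{Summary}

Section~\ref{setting} defines reports, operators and strategyproofness, and proves two general bounds. Below, $\mu$ is the mean reliability.

Section~\ref{weighted} is about sources that attach weights to their literals, with Gaussian noise. For every distribution of reliability on $[0,1]$:
\begin{itemize}
\item the influence of a source cannot increase with its reliability;
\item every strategyproof operator has error at least $\exp(-8n\mu^2-O(1+\mu\sqrt n))$, while majority has error at most $\exp(-2n\mu^2/9)$;
\item some strategyproof operator has vanishing error if and only if majority has;
\item sure literals on which the sources can be tested do not change this.
\end{itemize}

Section~\ref{plain} is about plain literals. Each source is informed with probability $\alpha\le 1/2$, and otherwise guesses.
\begin{itemize}
\item Whatever the informed sources report, every strategyproof operator has error at least $\exp(-O(1+n\alpha^2))$.
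\item Majority has an exponent of the same order if the informed sources are independent and have a fixed positive reliability.
\end{itemize}

Section~\ref{difficulty} has plain literals, an arbitrary distribution of reliability, and variables of continuously varying difficulty.
\begin{itemize}
\item Under a condition on the density of difficulty, vanishing error is again possible exactly when majority achieves it.
\item For a family of densities concentrated on hard variables, with variables counted by their easiness, majority is optimal up to a vanishing additive term.
\end{itemize}

Section~\ref{approx} allows a gain of $\varepsilon$ from lying. With plain literals, equal difficulty and enough variables, an operator has error $O(\varepsilon)$ whenever enough information survives the deletion of the $O(1/\varepsilon)$ best sources.

One case is left open: exact strategyproofness with plain literals, equal difficulty and informed sources of vanishing reliability. It is discussed in Section~\ref{directions}.

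\section{Sources and operators}
\label{setting}

There are $n$ sources and $m$ propositional variables. Models are vectors in $\{-1,1\}^m$. A \emph{plain} report is a literal for each variable, that is, a vector $x_i\in\{-1,1\}^m$. A \emph{weighted} report is a vector $x_i\in\mathbb R^m$: the sign of $x_{ij}$ is the literal, and its absolute value is the importance the source gives to it. The reports form a profile $x=(x_1,\ldots,x_n)$. Replacing $x_i$ by $y$ gives the profile $(y,x_{-i})$. Inner products are normalized:
\[
\ip ab=\frac1m\sum_{j=1}^m a_jb_j .
\]

The result of merging is a probability distribution over models. A merged formula is read as the uniform distribution over its models. A source wants to minimize the expected weight of its literals that the result falsifies. This only depends on the mean of the distribution.

\begin{definition}
An \emph{operator} is a measurable map $f$ from profiles to $[-1,1]^m$. It is \emph{$\varepsilon$-strategyproof} if
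\[
\ip{x_i}{f(x)}\ \ge\ \ip{x_i}{f(y,x_{-i})}-\varepsilon
\]
for every profile $x$, source $i$ and report $y$. It is \emph{strategyproof} if this holds with $\varepsilon=0$.
\end{definition}

The definition applies to plain and to weighted reports separately. The lower bounds also hold for operators that accept richer reports, by restriction.

Majority is the operator $\maj(x)_j=\sgn\sum_i\sgn x_{ij}$, where $\sgn 0=0$. On plain reports it is merging by the sum of Hamming distances. It is strategyproof, since on each variable a lie can only move the result away from the literal of the source. Strategyproof operators need not treat the variables separately. For example, one may draw two models at random and let the sources vote between them.

The true model $t$ is always uniform in $\{-1,1\}^m$. Each section specifies how the reports depend on it.

\begin{definition}
The \emph{advantage} of an operator is $A=\E\ip t{f(x)}$. Its \emph{error} $e=(1-A)/2$ is the expected fraction of wrong variables.
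\end{definition}

The performance of majority is classical.

\begin{lemma}
\label{majority}
If for each $j$ the votes $t_j\sgn x_{ij}$ are independent signs of mean $p\ge0$, majority has $e\le\exp(-np^2/2)$ and $A\ge\frac13\min(1,p\sqrt n)$.
\end{lemma}

\begin{proof}
The first bound is Hoeffding's inequality. For the second, the probability of a vote being pivotal gives $A'(p)=A'(0)(1-p^2)^{\lfloor (n-1)/2\rfloor}$. Here $A'(0)$ is the mean absolute value of a sum of $n$ fair signs, which is at least $\sqrt{n/2}$ by Khintchine's inequality. The other factor is nonnegative, and at least $1/2$ for $p\le1/\sqrt n$.
\end{proof}

An accurate operator cannot follow the noise in the reports. The next lemma is a form of the level-one inequality~\cite{odonnell}.

\begin{lemma}
\label{noise}
Let $N$ be a random vector with $\E\exp(\lambda t_jN_j)\le\exp(n\lambda^2/2)$ for all $j$ and all real $\lambda$. For an operator of error $e$,
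\[
\E\ip Nf\le\sqrt n
\qquad\text{and}\qquad
\E\ip Nf\le 2e\sqrt{2n\ln(1/e)},
\]
where the last expression is $0$ if $e=0$.
\end{lemma}

\begin{proof}
Draw $j$ uniformly, and let $Z=-t_jN_j$ and $w=(1-t_jf_j)/2$. The assumption implies $\E Z=0$ and $\E Z^2\le n$, which gives the first bound.

Moreover $0\le w\le1$, $\E w=e$ and $\E\ip Nf=2\E[Zw]$. The case $e=0$ is immediate. Otherwise, Jensen's inequality under the density $w/e$ gives, for $\lambda>0$,
\[
\exp\bigl(\lambda\E[Zw]/e\bigr)\le\E[w\exp(\lambda Z)]/e\le\exp(n\lambda^2/2)/e .
\]
Taking logarithms and optimizing $\lambda$ proves the second bound.
\end{proof}

The assumption holds if, given $t$, each $N_j$ is a sum of $n$ independent standard normal variables. By Hoeffding's lemma, it also holds for a sum of at most $n$ conditionally independent centered variables, each ranging in an interval of length two.

\section{Weighted literals}
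\label{weighted}

The reliabilities $\theta_1,\ldots,\theta_n$ are drawn independently from an arbitrary distribution on $[0,1]$ of mean $\mu$. The reports are
\[
x_i=\theta_i t+\xi_i ,
\]
where the entries of the vectors $\xi_i$ are standard normal, and $t$, the $\theta_i$ and these entries are all independent. The standard normal distribution function is $\Phi$.

Reliability is easy to assess here, since $\ip{x_i}{x_i}$ tends to $1+\theta_i^2$ as $m$ grows. With enough variables, an operator can therefore approach the error of the rule $\sgn\sum_i\theta_ix_{ij}$, which is
\begin{equation}
\label{oracle}
\E\,\Phi\Bigl(-\sqrt{\textstyle\sum_i\theta_i^2}\Bigr)
\le\bigl(\E\exp(-\theta_1^2/2)\bigr)^n\le\exp(-n\E\theta_1^2/3).
\end{equation}
A strategyproof operator is instead bound by the mean reliability.

\begin{theorem}
\label{main}
In the model of this section, let $\kappa=\mu\sqrt n$. For every $m$, every strategyproof operator on weighted reports has
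\[
e\ \ge\ \frac{\Phi(-4\kappa-4)}{2\kappa+2}
\qquad\text{and}\qquad
A\ \le\ 2\pi\kappa .
\]
Majority has $e\le\exp(-2\kappa^2/9)$ and $A\ge\frac13\min(1,2\kappa/3)$.
\end{theorem}

The proof compares the model with others, in which the sources perceive a vector $g$ in place of $t$. For $g\in\mathbb R^m$, let
\[
f[g]=f(\theta_1g+\xi_1,\ldots,\theta_ng+\xi_n),
\qquad N=\sum_i\xi_i .
\]
In the three lemmas below, $f$ is strategyproof. The first is the monotonicity familiar from mechanism design~\cite{rochet}, applied to all sources in turn.

\begin{lemma}
\label{shift}
For all $g,h\in\mathbb R^m$ and all values of $\theta$ and $\xi$, it holds $\ip{g-h}{f[g]-f[h]}\ge0$.
\end{lemma}

\begin{proof}
Change the reports from $\theta_ih+\xi_i$ to $\theta_ig+\xi_i$, one source at a time. Let $\Delta_i$ be the change in the result at step $i$. Adding the two strategyproofness inequalities between the old and the new report gives $\theta_i\ip{g-h}{\Delta_i}\ge0$. If $\theta_i=0$ then $\Delta_i=0$. In both cases $\ip{g-h}{\Delta_i}\ge0$, and the claim follows by summing over $i$.
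\end{proof}

The \emph{influence} of source $i$ is $\ip{\xi_i}{f[g]}$. It measures how much the result follows the part of the report that belongs to that source alone. Assessing reliability is meant to give more of it to the better sources, but strategyproofness forbids that.

\begin{lemma}
\label{influence}
With everything else fixed, $\ip{\xi_i}{f[g]}$ is nonincreasing in $\theta_i$.
\end{lemma}

\begin{proof}
Let $f_a$ and $f_b$ be the results for $\theta_i=a$ and $\theta_i=b$, where $0\le a<b$. By strategyproofness,
\[
\ip{ag+\xi_i}{f_a-f_b}\ge0,
\qquad
\ip{bg+\xi_i}{f_b-f_a}\ge0 .
\]
The first times $b$ plus the second times $a$ is $(b-a)\ip{\xi_i}{f_a-f_b}\ge0$.
\end{proof}

An error common to all sources cannot be told apart from a suitable combination of their private errors. The previous lemma therefore limits how much the result can follow it.

\begin{lemma}
\label{common}
Let $g=h+\sigma\zeta$, where $\sigma>0$, the vector $\zeta$ is standard normal, and $h,\zeta,\theta,\xi$ are independent. Then
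\[
\E\ip\zeta{f[g]}\le\sigma\mu\,\E\ip N{f[g]} .
\]
\end{lemma}

\begin{proof}
Condition on $h$ and $\theta$. The centered Gaussian vector $\zeta-\sigma\sum_i\theta_i\xi_i$ is uncorrelated with every report $\theta_ih+\sigma\theta_i\zeta+\xi_i$. It is therefore independent of the profile, and
\[
\E\ip\zeta{f[g]}=\sigma\sum_i\E\bigl[\theta_i\ip{\xi_i}{f[g]}\bigr].
\]
Let $I_i(a)$ be the expected influence of $i$ when $\theta_i=a$. It is nonincreasing by Lemma~\ref{influence}, so $\theta_i$ and $I_i(\theta_i)$ have nonpositive covariance. Each term of the sum is thus at most $\mu\,\E\ip{\xi_i}{f[g]}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the error, let $y=4\kappa+4$, $\sigma=2/y$ and $g=2t+\sigma\zeta$, with $\zeta$ standard normal and independent of everything else. Let $A'=\E\ip t{f[g]}$ and $e'=(1-A')/2$.

The result $f[g]$ depends on $t$ only through $g$. The best guess of $t_j$ from $g$ is $\sgn g_j$, so $e'\ge\Phi(-y)$. Integrating the normal density over $[y,y+1]$ shows that $\Phi(-y)\ge\exp(-(y+2)^2/2)$. Hence $\sqrt{2\ln(1/e')}\le y+2$.

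Apply Lemma~\ref{shift} to $g$ and $t$, whose difference is $t+\sigma\zeta$. Since $f[t]$ is independent of $\zeta$, taking expectations gives $A\le A'+\sigma\E\ip\zeta{f[g]}$. By Lemmas~\ref{common} and~\ref{noise},
\[
2(e'-e)=A-A'\le\sigma^2\mu\cdot2e'\sqrt{2n\ln(1/e')}\le 2e'\sigma^2\kappa(y+2).
\]
Now $\sigma^2\kappa(y+2)=(y-4)(y+2)/y^2\le1-2/y$. Therefore $e\ge2e'/y\ge2\Phi(-y)/y$, as claimed.

For the advantage, let instead $g=\sigma\zeta$ with $\sigma=\sqrt{2\pi}$, and realize the truth as $t_j=\sgn\zeta_j$. Then $\E[g\mid t]=2t$, so $\E\ip{g-t}{f[t]}=A$. Lemma~\ref{shift} gives
\[
A\le\E\ip g{f[g]}-\E\ip t{f[g]} .
\]
The same lemma, on two vectors that differ in one coordinate, shows that $f[g]_j$ is nondecreasing in $g_j$. Since $g_j$ is symmetric and independent of the other coordinates, $\E\ip t{f[g]}\ge0$. Lemmas~\ref{common} and~\ref{noise} now give $A\le\sigma^2\mu\sqrt n=2\pi\kappa$.

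For majority, the votes on a variable are independent with mean $\E[2\Phi(\theta_1)-1]$. By concavity this is at least $(2\Phi(1)-1)\mu\ge2\mu/3$, and Lemma~\ref{majority} applies.
\end{proof}

\begin{corollary}
\label{exponent}
In the model of this section, let $m$ depend on $n$ in any way, and let $e_n$ be the infimum of the errors of strategyproof operators.
\begin{enumerate}
\item For a fixed distribution of reliability, every limit point of $\frac1n\ln(1/e_n)$ is between $2\mu^2/9$ and $8\mu^2$.
\item If the distribution may also depend on $n$, the following are equivalent: $e_n\to0$; the error of majority tends to zero; $\mu\sqrt n\to\infty$.
\end{enumerate}
\end{corollary}

The exponent in (\ref{oracle}) is larger by an unbounded factor. The difference may also be between success and complete failure. Let $\theta_i=n^{-0.3}$ with probability $n^{-0.3}$, and $\theta_i=0$ otherwise. About $n^{0.7}$ sources are informative, and (\ref{oracle}) tends to zero. Yet $\kappa=n^{-0.1}$, so no strategyproof operator is asymptotically better than tossing a coin.

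\subsection{Sure information}

Liberatore~\cite{libe16} suggests grounding the assessment on facts known for certain. Let there be any number of additional \emph{sure} variables, with independent true values that the operator knows and must output. The sources report on them according to the same model, so their reliability can be measured with any precision. Error and advantage still refer to the original $m$ variables. Strategyproofness is required for each value of the sure variables.

\begin{corollary}
Theorem~\ref{main} holds with any number of sure variables.
\end{corollary}

\begin{proof}
The result on the sure variables is fixed, so they cancel from every strategyproofness inequality. Define $f[g]$ by replacing $t$ with $g$ on the original variables only. Lemma~\ref{shift} is unchanged. In Lemma~\ref{influence} the two reports also differ on the sure variables, but the two inequalities are the same. In Lemma~\ref{common}, condition also on the sure values and the reports about them. These are independent of $t$, $\zeta$ and $\xi$, so the rest of the proof is unchanged.
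\end{proof}

\section{Plain literals}
\label{plain}

Strategyproofness is a weaker requirement on plain reports. The smallest possible lie gives up a whole literal, and this cost can deter small gains elsewhere. Lemma~\ref{shift} has no direct counterpart.

Each source is independently \emph{informed} with probability $\alpha$, and is otherwise a \emph{guesser}. A guesser reports a uniform vector, independent of everything else. If source $i$ is informed it reports $y_i$. The joint distribution of $(t,y_1,\ldots,y_n)$ is arbitrary, except that $t$ is uniform and that these vectors are independent of the roles. The informed sources may therefore be correlated, or all correct. This includes the one-coin Dawid--Skene model~\cite{dawid,karger} with reliability zero for a fraction $1-\alpha$ of the population.

If the informed sources are all correct, a good operator outputs the most frequent report. In the terms of~\cite{libe16}, it selects a strongly stable bipartition with a first class of maximum size. It only fails if fewer than two sources are informed or a guesser coincides with another source. For $\alpha\le1/2$, its error is at most $(n+1)\exp(-n\alpha)+n^22^{-m}$.

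\begin{theorem}
\label{plainthm}
In the model of this section, let $0<\alpha\le1/2$. For every $m$, every strategyproof operator on plain reports has
\[
e\ \ge\ 4^{-2-6144\,n\alpha^2}.
\]
\end{theorem}

If the informed sources are independently right with probability $(1+b)/2$, majority has error at most $\exp(-n\alpha^2b^2/2)$ by Lemma~\ref{majority}. For fixed $b>0$, the best strategyproof exponent is thus of order $n\alpha^2$. The constant in the theorem is not optimized.

The proof needs the gain of a source that imitates another kind of source while keeping some of its own literals. Let $D_{ij}$ be half the difference between the values of $f_j$ for $x_{ij}=1$ and $x_{ij}=-1$, with all other entries of the profile fixed. Let $D_i=(D_{i1},\ldots,D_{im})$. Operations on vectors are componentwise.

\begin{lemma}
\label{camouflage}
Fix a source $i$. Let a random environment determine the other reports and three vectors $p,q,c$ such that
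\[
p_jq_j\ge0,\qquad 0\le c_j\le1-\max(|p_j|,|q_j|).
\]
Let $\E_p$ be the expectation when, given the environment, the entries of $x_i$ are independent with means $p_j$, and similarly for $\E_q$. Then $\E_p\ip{x_i-p}f=\E_p\ip{1-p^2}{D_i}$. If $f$ is $\varepsilon$-strategyproof,
\[
\E_p\ip{x_i}f\ \ge\ \E_q\ip pf+\E_q\ip c{D_i}-\varepsilon .
\]
\end{lemma}

\begin{proof}
Write $f_j=C_{ij}+x_{ij}D_{ij}$, where neither $C_{ij}$ nor $D_{ij}$ depends on $x_{ij}$. The identity follows because $x_{ij}$ has conditional variance $1-p_j^2$.

For the inequality, draw a belief $x_i$ and a lie $z$, independently over $j$, with
\[
\Pr(x_{ij}=a,\ z_j=b)=\tfrac14\bigl((1+ap_j)(1+bq_j)+abc_j\bigr),\qquad a,b\in\{-1,1\}.
\]
These numbers are nonnegative by the assumptions. The means are $p_j$ and $q_j$, and the covariance is $c_j$. Hence
$\E\ip{x_i}{f(z,x_{-i})}=\E_q\ip pf+\E_q\ip c{D_i}$, and strategyproofness applies.
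\end{proof}

The informed sources are now turned into $M$ groups, each with its own common error. At the end, the profile carries no more information than $M$ noisy witnesses. The groups are created one at a time, and are so small that each at most doubles the error.

\begin{proof}[Proof of Theorem~\ref{plainthm}]
Let $M=\lceil6144\,n\alpha^2\rceil$ and $\tau=4^{-M-1}$. For each group $H\in\{1,\ldots,M\}$ let $g^H_j=t_jv^H_j$. The $v^H_j$ have density $(1+v)/2$ on $[-1,1]$, and are independent of each other, of the roles and of $(t,y_1,\ldots,y_n)$. Given all these variables, the members of group $H$ report independent entries of means $g^H_j$.

Phase $G\in\{1,\ldots,M\}$ has a parameter $s\in[0,1]$. Each source is independently:
\begin{itemize}
\item a guesser, with probability $1-\alpha$;
\item a member of group $H$, with probability $\alpha/M$ for each $H<G$;
\item a member of group $G$, with probability $s\alpha/M$;
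\item informed, with the remaining probability.
\end{itemize}
The first phase starts from the original model, and each phase ends where the next starts. Fix a phase and let $g=g^G$. Let $A(s)$ and $e(s)$ be the advantage and the error, and define
\[
B(s)=\E\ip gf,\qquad
I_i(s)=\E\bigl[\ip{x_i-g}f\mid i\in G\bigr],\qquad
J(s)=\frac\alpha M\sum_iI_i(s).
\]
Conditioning on the role of $i$ means fixing it and drawing the others as above, which also makes sense at $s=0$. All these functions are polynomials in $s$.

\medskip\noindent\emph{The common error.}
Given $t$, the roles and all reports, the rule of succession for a Beta$(2,1)$ prior shows that $v^G_j$ has mean
\[
\frac{1+\sum_{i\in G}t_jx_{ij}}{3+|G|}.
\]
Multiplying by $(3+|G|)t_jf_j$ and averaging gives
\begin{equation}
\label{succession}
3B(s)=A(s)+sJ(s).
\end{equation}

\noindent\emph{A member may pose as informed.}
A sincere member $i$ of $G$ has expected value $\E[\ip gf\mid i\in G]+I_i$ of $\ip{x_i}f$. By reporting $y_i$ it would obtain $\E[\ip gf\mid i\text{ informed}]$, which cannot be larger. Therefore
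\begin{equation}
\label{derivative}
B'(s)=\frac\alpha M\sum_i\Bigl(\E[\ip gf\mid i\in G]-\E[\ip gf\mid i\text{ informed}]\Bigr)\ge-J(s).
\end{equation}

\noindent\emph{A guesser may pose as a member.}
Lemma~\ref{camouflage} with $p=0$, $q=g$ and $c=(1-g^2)/2$ gives $I_i\le2\,\E[\ip{x_i}f\mid i\text{ guesser}]$. Let $N$ be the sum of the reports of the guessers. By Lemma~\ref{noise} and $\alpha\le1/2$,
\[
J(s)\le\frac{2\alpha}{M(1-\alpha)}\E\ip Nf
\le\frac{8\alpha}M\,e(s)\sqrt{2n\ln(1/e(s))}.
\]
The function $e\sqrt{\ln(1/e)}$ is increasing on $[0,\tau]$, so it is everywhere at most $\max(e,\tau)\sqrt{\ln(1/\tau)}$. Since $\ln(1/\tau)\le3M$,
\begin{equation}
\label{small}
J(s)\le8\sqrt{6n\alpha^2/M}\,\max(e(s),\tau)\le\tfrac14\max(e(s),\tau).
\end{equation}

\noindent\emph{One phase.}
By (\ref{succession}) and (\ref{derivative}),
\[
2\bigl(e(s)-e(0)\bigr)=A(0)-A(s)\le sJ(s)+3\int_0^sJ(r)\,dr .
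\]
Let $e^*$ be the maximum of $e(s)$ in the phase. By (\ref{small}), $2e^*\le2e(0)+\max(e^*,\tau)$. Either $e^*\le\tau$ or $e^*\le2e(0)$. Thus a phase at most doubles $\max(e,\tau)$.

\medskip\noindent\emph{All phases.}
After the last phase no source is informed, and the profile depends on $t$ only through $g^1,\ldots,g^M$. The two possible densities $(1\pm v)/2$ of $g^H_j$ have Hellinger affinity $\int_{-1}^1\frac12\sqrt{1-v^2}\,dv=\pi/4$. By Le Cam's inequality, the error in deciding between two equally likely hypotheses is at least a quarter of their squared affinity. The final error is therefore at least
\[
\tfrac14(\pi/4)^{2M}>\tfrac14\,2^{-M}=2^M\tau .
\]
It is also at most $2^M\max(e,\tau)$, where $e$ is the error in the original model. Hence $e>\tau$.
\end{proof}

\section{Variables of different difficulty}
\label{difficulty}

Some facts are easier to perceive than others. When this is part of the model, plain literals can be analyzed for every distribution of reliability.

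The $\theta_i$ are independent, with a common distribution on $[0,1]$ of mean $\mu$. Each variable has an \emph{easiness} $u_j$, drawn independently with density $\rho$ on $(0,1)$. Let $g_j=t_ju_j$. Given $\theta$ and $g$, the entries $x_{ij}$ are independent signs of mean $\theta_ig_j$. This is the generalized Dawid--Skene model used in~\cite{khetan}.

For an operator $f$, let
\[
F(v)=\frac1m\sum_j\E[f_j\mid g_j=v],
\qquad
R(f)=\E\Bigl\langle\sum_i(x_i-\theta_ig),\,f\Bigr\rangle .
\]
The polynomial $F$ is the response to the evidence on a variable, and $R(f)$ is the total influence of the sources. The first cannot be steep unless the second is large.

\begin{lemma}
\label{slope}
If $f$ is $\varepsilon$-strategyproof and $c$ is a measurable function with $0\le c(u)\le1-u$, then
\[
\E[c(u_1)F'(g_1)]\le\mu\,(R(f)+n\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $B_i(a)$, $I_i(a)$ and $H_i(a)$ be the expectations of $\ip gf$, $\ip{x_i-ag}f$ and $\ip{c(u)}{D_i}$ when $\theta_i=a$. Lemma~\ref{camouflage} with $p=ag$ and $q=bg$ gives
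\[
aB_i(a)+I_i(a)\ge aB_i(b)+H_i(b)-\varepsilon .
\]
Multiply by $b$, and average over two independent reliabilities $a$ and $b$. The terms in $B_i$ cancel by symmetry, leaving $\E[\theta_iH_i(\theta_i)]\le\mu(\E I_i(\theta_i)+\varepsilon)$.

The expectation of $f_j$ is multilinear in the means of $x_{1j},\ldots,x_{nj}$. Hence
\[
F'(v)=\frac1m\sum_j\sum_i\E[\theta_iD_{ij}\mid g_j=v],
\]
and summing the previous inequality over $i$ proves the claim.
\end{proof}

\begin{theorem}
\label{varying}
In the model of this section, assume $\Pr(u_1>v)\le\Lambda(1-v)\rho(v)$ for all $v\in(0,1)$. Every $\varepsilon$-strategyproof operator has
\[
A\le\Lambda\mu(\sqrt n+n\varepsilon)
\qquad\text{and}\qquad
1-2e\le\Lambda\mu\bigl(2e\sqrt{2n\ln(1/e)}+n\varepsilon\bigr).
\]
For such a fixed $\rho$, let $m$ and the distribution of reliability vary with $n$. Strategyproof operators of vanishing error exist if and only if majority has vanishing error.
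\end{theorem}

\begin{proof}
Let $c(v)=\Pr(u_1>v)/(\Lambda\rho(v))$, with $c(v)=0$ where $\rho(v)=0$. Then
\[
A=\tfrac12\E[F(u_1)-F(-u_1)]
=\tfrac12\int_0^1\Pr(u_1>v)\bigl(F'(v)+F'(-v)\bigr)dv
=\Lambda\E[c(u_1)F'(g_1)].
\]
Lemmas~\ref{slope} and~\ref{noise} give the two bounds. By the second, vanishing error with $\varepsilon=0$ requires $\mu\sqrt n\to\infty$. In that case the error of majority, which is at most $\E\exp(-n\mu^2u_1^2/2)$, also vanishes. The converse holds because majority is strategyproof.
\end{proof}

Every nonincreasing density satisfies the assumption with $\Lambda=1$.

All bounds so far leave room for a constant factor. It disappears when most variables are hard and each counts in proportion to its easiness. The corresponding measure of accuracy is
\[
W(f)=\frac{\E\ip gf}{\E u_1}\in[-1,1].
\]

\begin{theorem}
\label{sharp}
In the model of this section, let $\rho(u)$ be proportional to $(1-u^2)^{\beta-1}$, with $\beta\ge1$. For all $n$, $m$ and distributions of reliability, every $\varepsilon$-strategyproof operator has
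\[
W(f)\le W(\maj)+\frac4{\sqrt\beta}+\varepsilon\sqrt n .
\]
\end{theorem}

\begin{proof}
Let $\varphi(v)=\rho(|v|)/2$ be the density of $g_1$, and let $\sigma=\E u_1$ and $B(f)=\E\ip gf$. Since $\varphi$ is nonincreasing in $|v|$, it holds $|v|\varphi(v)\le1/2$ and $\sigma\ge1/(4\varphi(0))$. Direct integration gives $\sigma=\varphi(0)/\beta$. Hence $\sigma\ge1/(2\sqrt\beta)$.

The derivative of $(1-v^2)\varphi(v)$ is $-2\beta v\varphi(v)$. Integration by parts gives, for every operator,
\begin{equation}
\label{parts}
2\beta B(f)=\E[(1-u_1^2)F'(g_1)].
\end{equation}
Split $1-u^2$ as $(1-u)+u(1-u)$. The function $|v|(1-|v|)\varphi(v)$ vanishes at $-1$, $0$ and $1$, is unimodal on each side of zero, and is at most $1/2$. Its total variation is at most $2$. Since $|F|\le1$, another integration by parts gives $\E[u_1(1-u_1)F'(g_1)]\le2$. By Lemma~\ref{slope},
\begin{equation}
\label{upper}
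2\beta B(f)\le\mu R(f)+\mu n\varepsilon+2 .
\end{equation}

For majority, $D_{ij}$ is nonnegative and, given $g$, independent of $\theta_i$. Its response therefore has $F'\ge0$, and the identity in Lemma~\ref{camouflage} gives $\mu R(\maj)\le\E F'(g_1)$. Moreover $\E[u_1^2F'(g_1)]\le\frac12\int_{-1}^1F'\le1$. By (\ref{parts}),
\begin{equation}
\label{lower}
2\beta B(\maj)\ge\mu R(\maj)-1 .
\end{equation}

Majority maximizes $\ip{\sum_ix_i}f$ on every profile. Decompose
\[
\sum_ix_i=\sum_i(x_i-\theta_ig)+n\mu g+\Bigl(\sum_i\theta_i-n\mu\Bigr)g ,
\]
and note that $\E|\sum_i\theta_i-n\mu|\le\sqrt n/2$. With $d=B(f)-B(\maj)$, this gives
\[
R(f)-R(\maj)+n\mu d\le\sigma\sqrt n .
\]
Together with (\ref{upper}) and (\ref{lower}),
\[
(2\beta+n\mu^2)\,d\le3+\mu\sigma\sqrt n+\mu n\varepsilon .
\]
The factor on the left is at least $2\beta$ and at least $2\mu\sqrt{2\beta n}$. Therefore
\[
\frac d\sigma\le\frac3{2\beta\sigma}+\frac1{2\sqrt{2\beta}}+\frac{\varepsilon\sqrt n}{2\sigma\sqrt{2\beta}}
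\le\frac4{\sqrt\beta}+\varepsilon\sqrt n .\qedhere
\]
\end{proof}

For example, let $\beta=\sqrt n$, and let $\theta_i$ be $1$ with probability $n^{-1/4}$ and $0$ otherwise. By the central limit theorem, $W(\maj)$ tends to $1/\sqrt3$. By Theorem~\ref{sharp}, this is also the limit of the best strategyproof accuracy. With enough variables, an unconstrained operator recognizes the reliable sources from their pairwise agreement, takes their majority, and has $W\to1$.

\section{Tolerating small gains}
\label{approx}

The bounds of the previous section survive gains from lying of order $1/\sqrt n$, up to constants. When all variables are equally difficult, even a smaller tolerance can make reliability assessment possible.

\begin{theorem}
\label{positive}
For every $\delta\in(0,1/10]$ there is a $10\delta$-strategyproof operator on plain reports with the following property. Given $t$, let the $x_{ij}$ be independent with means $\theta_it_j$, for fixed unknown $\theta_i\in[0,1]$. Assume that:
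\begin{enumerate}
\item $m\ge C(n+\ln(1/\delta))/\delta^2$, where $C$ is an absolute constant;
\item after deleting any $\lceil1/\delta\rceil+1$ or fewer sources, the others have $\sum_i\theta_i^2\ge8\ln(2/\delta)$.
\end{enumerate}
Then the error is at most $3\delta$.
\end{theorem}

The operator looks for weights that support a model decisively, and commits to the model only as far as this support is robust. The idea of measuring the distance from instability comes from differential privacy~\cite{dwork}, as does the use of stability for approximate strategyproofness~\cite{mcsherry}. No claim of computational efficiency is made.

\begin{proof}
Let $b=\sqrt{2\ln(2/\delta)}$. A \emph{certificate} for a model $z$ is a vector of weights $w_i\ge0$ with $\sum_iw_i^2=1$, such that $z_j\sum_iw_ix_{ij}\ge b$ for at least $(1-\delta)m$ variables. The \emph{depth} $d(z)$ is the least size of a set of sources that meets the support of every certificate for $z$.

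Let $z^*$ be the first model of maximum depth $d^*$, in a fixed order. Distances between models are fractions of variables. Let $G$ be the largest integer such that $\{z\mid d(z)>d^*-G\}$ has diameter at most $4\delta$, the empty set having diameter zero. The operator is
\[
f(x)=a\,z^*,\qquad a=\min\bigl(1,\ \delta\max(G-2,0)\bigr).
\]

Let one source change its report, and mark the new quantities with primes. Every depth changes by at most one, since certificates that do not use this source are unaffected. Hence $d'(z)>d'^*-(G-2)$ implies $d(z)>d^*-G$. This and the symmetric fact give $|G-G'|\le2$ and $|a-a'|\le2\delta$.

If $a>0$ then $G\ge3$. Since $d(z'^*)\ge d^*-2$, the models $z^*$ and $z'^*$ are then within distance $4\delta$. In all cases, the mean absolute change of $f$ is at most $2\delta+8\delta$. This proves $10\delta$-strategyproofness.

For the error, the vectors $Y_j=(t_jx_{1j},\ldots,t_jx_{nj})$ are independent and identically distributed. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By uniform convergence~\cite{li}, the first assumption implies that, with probability at least $1-\delta$, the frequency of the $Y_j$ in every halfspace is within $\delta/2$ of its probability. Assume this happens.

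For all admissible weights, Hoeffding's inequality gives $\Pr(w\cdot Y_j\le-b)\le\delta/2$. This event therefore occurs for at most $\delta m$ variables, and every model with a certificate is within $2\delta$ of $t$. The models of positive depth have diameter at most $4\delta$, so $G\ge d^*$.

Finally, delete at most $\lceil1/\delta\rceil+1$ sources, and take $w$ proportional to $\theta$ on the others. Then $w\cdot Y_j$ has mean at least $2b$, and is below $b$ with probability at most $\delta/2$. Thus $w$ is a certificate for $t$ that avoids the deleted sources. It follows that $G\ge d(t)\ge\lceil1/\delta\rceil+2$. Therefore $a=1$, and $z^*$ is within $2\delta$ of $t$.
\end{proof}

Take $n^{0.7}$ sources of reliability $n^{-0.3}$ among guessers, and $\delta=n^{-0.6}$. With enough variables this operator has vanishing error, while majority has vanishing advantage. The same holds if each source is of the first kind with probability $n^{-0.3}$. If instead the easiness is uniform on $(0,1)$, Theorem~\ref{varying} shows that no operator with the same tolerance keeps a positive advantage in the limit. The assumption on difficulty in that theorem cannot be removed.

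\section{Directions}
\label{directions}

\subsection{The remaining case}

For plain literals of equal difficulty, Theorem~\ref{plainthm} depends on how many sources are informed, and not on how well. It matches majority only when their reliability is bounded away from zero. Whether an exactly strategyproof operator can succeed where majority fails, on many weakly informed sources, is not settled here. Theorem~\ref{main} excludes this for weighted reports with Gaussian noise. Theorem~\ref{positive} shows that an impossibility proof for plain reports would have to use gains much smaller than $1/\sqrt n$.

\subsection{Constants}

The two exponents in Corollary~\ref{exponent} differ by a factor of $36$, and the gap for plain literals is much larger. The exact strategyproof exponents are unknown.

\subsection{Sealed reports}

Strategyproofness protects against a source that knows the other reports. This is the situation of a public repository or encyclopedia. If the reports are sealed, sincerity only needs to be optimal on average over what the others may say, and the proofs above do not apply. They also do not apply if the sources can be paid.

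\section{Conclusions}

Equal reliability is usually assumed for lack of something better, and reliability assessment shows that something better often exists. The results of this article give the assumption a different justification. In the models of Sections~\ref{weighted} and~\ref{plain}, under the conditions stated there, an operator that keeps its sources sincere can improve the exponent of majority by a constant factor at most. In the model of Theorem~\ref{sharp}, it cannot improve its limiting accuracy at all. The obstacle is not a lack of information, since it remains when sure literals reveal the reliability of every source.

Strategyproofness in belief merging was studied by Chopra, Ghose and Meyer~\cite{chopra} and by Everaere, Konieczny and Marquis~\cite{ekm07}, who classify known operators under several satisfaction indexes. The latter authors also introduced truth tracking for merging~\cite{ekm10}. The present article bounds the second property over all operators that have the first, with expected Hamming distance as the index.

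For sincere sources, Berend and Paroush~\cite{berend} characterize when majority is asymptotically correct. Karger, Oh and Shah~\cite{karger} show the role of $\E\theta^2$. Gao, Lu and Zhou~\cite{gao} determine the exact exponents of the optimal rule and of majority in the Dawid--Skene model. Theorem~\ref{plainthm} shows that their optimal exponent is in general out of reach of strategyproof operators.

In social choice, strategyproofness is known to force separate votes on the variables for deterministic rules on rich preference domains~\cite{barbera,dietrich}. Those results do not cover lotteries, or sources with only Hamming preferences. That an average agent among $n$ independent ones has influence $O(1/\sqrt n)$ is the basis of the results of Mailath and Postlewaite~\cite{mailath} and Al-Najjar and Smorodinsky~\cite{alnajjar}. Lemma~\ref{noise} plays that role here. The identities in Lemma~\ref{common}, (\ref{succession}) and (\ref{parts}) are forms of Stein's integration by parts~\cite{stein}.

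Building credibility in order to exploit it was modeled by Sobel~\cite{sobel}. H\"orner and Onuchic~\cite{horner} study a judge who must select between an expert and an uninformed speaker. Gamba et al.~\cite{gamba} study strategic raters in latent factor models. To the best of the author's knowledge, no published work bounds the error exponent of all strategyproof operators when reliability can be learned across variables.

\begin{thebibliography}{99}

\bibitem{alnajjar} N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92(2):318--342, 2000.

\bibitem{barbera} S.~Barber\`a, H.~Sonnenschein, and L.~Zhou. Voting by committees. \emph{Econometrica}, 59(3):595--609, 1991.

\bibitem{berend} D.~Berend and J.~Paroush. When is Condorcet's jury theorem valid? \emph{Social Choice and Welfare}, 15(4):481--488, 1998.

\bibitem{chopra} S.~Chopra, A.~Ghose, and T.~Meyer. Social choice theory, belief merging, and strategy-proofness. \emph{Information Fusion}, 7(1):61--79, 2006.

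\bibitem{dawid} A.P. Dawid and A.M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28(1):20--28, 1979.

\bibitem{dietrich} F.~Dietrich and C.~List. Strategy-proof judgment aggregation. \emph{Economics and Philosophy}, 23(3):269--300, 2007.

\bibitem{dwork} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{Proceedings of STOC}, 2009.

\bibitem{ekm07} P.~Everaere, S.~Konieczny, and P.~Marquis. The strategy-proofness landscape of merging. \emph{Journal of Artificial Intelligence Research}, 28:49--105, 2007.

\bibitem{ekm10} P.~Everaere, S.~Konieczny, and P.~Marquis. The epistemic view of belief merging: can we track the truth? In \emph{Proceedings of ECAI}, 2010.

\bibitem{freund} A.~Freund. Backdoor in upstream xz/liblzma leading to ssh server compromise. \emph{oss-security} mailing list, 29 March 2024.

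\bibitem{gamba} D.~Gamba, S.~Ha, D.M. Romero, and G.~Schoenebeck. Can strategic ideologues agree on quality? Incentives in latent factor models. arXiv:2612.04717, 2026.

\bibitem{gao} C.~Gao, Y.~Lu, and D.~Zhou. Exact exponent in optimal rates for crowdsourcing. In \emph{Proceedings of ICML}, 2016. arXiv:1605.07696.

\bibitem{horner} J.~H\"orner and P.~Onuchic. Separating the wheat from the chaff. arXiv:2601.00653, 2026.

\bibitem{karger} D.R. Karger, S.~Oh, and D.~Shah. Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Operations Research}, 62(1):1--24, 2014.

\bibitem{khetan} A.~Khetan and S.~Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. In \emph{Proceedings of NIPS}, 2016.

\bibitem{li} Y.~Li, P.M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.

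\bibitem{libe16} P.~Liberatore. Belief merging by source reliability assessment. arXiv:1605.02160, 2016.

\bibitem{libe18} P.~Liberatore. Belief integration and source reliability assessment. \emph{Journal of Artificial Intelligence Research}, 63:87--143, 2018.

\bibitem{mailath} G.J. Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies}, 57(3):351--367, 1990.

\bibitem{mcsherry} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{Proceedings of FOCS}, 2007.

\bibitem{nitzan} S.~Nitzan and J.~Paroush. Optimal decision rules in uncertain dichotomous choice situations. \emph{International Economic Review}, 23(2):289--297, 1982.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

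\bibitem{sobel} J.~Sobel. A theory of credibility. \emph{Review of Economic Studies}, 52(4):557--573, 1985.

\bibitem{stein} C.M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\end{thebibliography}

\end{document}
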